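\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\Q}{\mathbf Q_n}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[A THREEFOLD WAY FOR EXTREME EIGENVALUES]{A THREEFOLD WAY FOR THE EXTREME EIGENVALUES OF WIGNER MATRICES WITH MATRIX ENTRIES OF FIXED SIZE}
\author{Claude}
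\date{Autonomous unpublished manuscript}

\begin{abstract}
Yin, Bai and Hu found necessary and sufficient conditions for the convergence of the extreme eigenvalues of a quaternion Wigner matrix, regarded as an array of $2\times2$ blocks. We let the blocks above the diagonal be iid $d\times d$ complex matrices with an arbitrary nonzero law, where $d$ is fixed, and we determine the fluctuations. The diagonal blocks are iid and centered. We prove that both extreme eigenvalues have limit laws on the scale $n^{-2/3}$ around constants if and only if the off-diagonal blocks are centered with tail $o(t^{-4})$ and the diagonal blocks have tail $o(t^{-2})$. The limit for the largest eigenvalue is then a maximum of independent scaled Tracy--Widom variables with $\beta\in\{1,2,4\}$. Each $\beta$ is given by the Frobenius--Schur type of an irreducible component of the entries. No lower bound on the covariance and no regularity of the spectral edge is assumed. The theorem applies to quaternion, octonion and triangular matrices, and extends to matrices with a constant block added along the diagonal.
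\end{abstract}
\maketitle

\section{Introduction}

Dyson \cite{Dy} showed that an irreducible family of Hamiltonians is real, complex or quaternion. This threefold way singles out the Gaussian orthogonal, unitary and symplectic ensembles (GOE, GUE and GSE), labelled by $\beta=1,2,4$. Their largest eigenvalues fluctuate according to the three laws of Tracy and Widom \cite{TW1,TW2}. Dyson's ensembles contain as much randomness as their symmetry permits. A matrix with independent blocks may contain much less, since its blocks may lie in a small subspace of the algebra that they generate. We ask whether its extreme eigenvalues still obey the threefold way.

Fix $d\ge1$ and a random $d\times d$ complex matrix $x$. Let $x_{jk}$, $j<k$, be independent copies of $x$, and put $x_{kj}=x_{jk}^*$. Let $x_{jj}$ be iid Hermitian $d\times d$ matrices, independent of the other blocks. We study
$$\Q=\frac1{\sqrt n}(x_{jk})_{j,k=1}^n .$$
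The eigenvalues of a Hermitian matrix are written $s_{\max}=s_1\ge s_2\ge\cdots\ge s_{\min}$. The choice
\begin{equation}\label{quat}
x=\begin{pmatrix}a+b\ii&c+e\ii\\-c+e\ii&a-b\ii\end{pmatrix},\qquad a,b,c,e\ \text{real},
\end{equation}
with real scalar $x_{jj}$, gives the quaternion self-dual Hermitian matrices.

We need some elementary representation theory. Call $x$ \emph{irreducible} if it is not almost surely (a.s.) zero and no subspace of $\mathbb C^d$ other than $0$ and $\mathbb C^d$ is a.s.\ invariant under both $x$ and $x^*$. After a nonrandom unitary change of basis, every $x$ has the form
\begin{equation}\label{decomp}
x=x^1\oplus\cdots\oplus x^r\oplus0
\end{equation}
with irreducible components $x^a$. These may depend on each other in any way. Two irreducible matrices $x,x'$ on the same probability space are \emph{unitarily equivalent} if $x'=U^*xU$ a.s.\ for a nonrandom unitary $U$. They are \emph{equivalent} if $x'$ is unitarily equivalent to $x$ or to the entrywise conjugate $\bar x$.

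\begin{remark}\label{type}
Let $x$ be irreducible. If $\bar x=J^*xJ$ a.s.\ for a nonrandom unitary $J$, then Schur's lemma shows that $J$ is unique up to a phase and that $J^T=\iota J$ with $\iota=\pm1$. If there is no such $J$, put $\iota=0$. This is the Frobenius--Schur indicator of $x$. We set $\beta=1,2,4$ for $\iota=1,0,-1$, respectively. We also set $m=2$ if $\beta=4$, and $m=1$ otherwise.
\end{remark}

For $d=1$ the theory is complete. Bai and Yin \cite{BY} characterized the a.s.\ convergence of the extreme eigenvalues. After work of Soshnikov \cite{So}, Erd\H os, Yau and Yin \cite{EYY} and others, Lee and Yin \cite{LY} showed that the Tracy--Widom limit holds exactly when the off-diagonal tail is $o(t^{-4})$. Yin, Bai and Hu \cite{YBH} extended the Bai--Yin theorem to the entries \eqref{quat}, with no restriction on the covariance of the four coordinates. Their paper is our starting point.

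For larger blocks, the location of the extreme eigenvalues is understood in great generality. See Lehner \cite{Le}, Haagerup and Thorbj\o rnsen \cite{HT}, Anderson \cite{An}, Alt, Erd\H os, Kr\"uger and Nemish \cite{AEKN}, and Brailovskaya and van Handel \cite{BvH}. The closest result on fluctuations that we know is due to Alt, Erd\H os, Kr\"uger and Schr\"oder \cite{AEKS}. They prove edge universality for correlated matrices with all moments finite, when the covariance is bounded below by a multiple of that of the GOE or GUE. That lower bound fixes the symmetry class in advance, and it already excludes \eqref{quat}. Without it, Fronk, Kr\"uger and Nemish \cite{FKN} obtained the rate $n^{-2/3+o(1)}$ for the norms of quadratic polynomials in Wigner matrices.

Here we find the limit law for every $x$, under necessary and sufficient tail conditions. The proof has three parts. Positivity forces the extreme edge to be regular. The resolvent then satisfies the loop equations of the Gaussian ensembles, in which the law of $x$ survives only through $\iota$. Finally, these equations have only one solution.

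Several of the tools are borrowed. The bounds for the Dyson equation adapt arguments of Ajanki, Erd\H os and Kr\"uger \cite{AEK}. The recursive moment estimates follow the method of \cite{HKR,LS}, and their use on the microscopic scale follows Bourgade, Mody and Pain \cite{BMP}. Microscopic loop equations were used for edge universality by Huang, McKenzie and Yau \cite{HMY}. To our knowledge, the principle that they characterize the limit is due to Bourgade and Huang \cite{BH}. We prove the version for several dependent components that we need.

\section{Main theorems}

Let $\cA_1>\cA_2>\cdots$ be the Airy$_\beta$ process, $\beta\in\{1,2,4\}$. It is the joint limit of $n^{2/3}(s-2)$, where $s$ runs over the distinct top eigenvalues of the Gaussian ensemble with off-diagonal variance $1/n$, and $\cA_k\to-\infty$ a.s.\ \cite{TW1,TW2,RRV}. We write $\mathrm{TW}_\beta$ for $\cA_1$.

Let $x$ be irreducible with $\E\|x\|^2<\infty$. For a matrix valued function $X$ on $[0,1]$, put $\av X=\int_0^1\tr X(t)\,dt$ and
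$$\cS[X](t)=\int_t^1\E\,xX(u)x^*\,du+\int_0^t\E\,x^*X(u)x\,du .$$
The variable $t$ is needed because $x$ and $x^*$ may have different covariances. Define
\begin{equation}\label{xi}
\xi(x)=\inf\{\lambda:\ X^{-1}+\cS[X]\le\lambda\ \text{for some continuous }X>0\}.
\end{equation}
We show in Lemma \ref{dyson} that for $\lambda>\xi(x)$ the Dyson equation
\begin{equation}\label{mde}
M^{-1}=\lambda-\cS[M]
\end{equation}
has a smallest positive solution, which tends to a limit $M$ as $\lambda\downarrow\xi(x)$. For this $M$ there is a unique $\rho\ge0$ with $\rho=M\cS[\rho]M$ and $\av\rho=1$. Set
$$\gamma(x)=\av{(M^{-1}\rho)^3}^{1/3}.$$

For a general $x\ne0$, written as in \eqref{decomp}, put $\xi(x)=\max_a\xi(x^a)$. A component that attains the maximum is called \emph{extremal}. To each of the matrices $\pm x^a$ attach an Airy process $\cA(\pm x^a)$ with the index $\beta$ of Remark \ref{type}. Equivalent matrices receive the same process, and different equivalence classes receive independent processes. Let $\Pi(x)$ be the superposition, over the extremal components, of the sequences
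\begin{equation}\label{Pi}
m(x^a)^{2/3}\gamma(x^a)\,\cA_k(x^a),\qquad k\ge1,
\end{equation}
in which each point is repeated $m(x^a)$ times. Define $\Pi(-x)$ in the same way.

\begin{thm}\label{th1}
Suppose that $x$ is not a.s.\ zero and that $\E x_{11}=0$. There are constants $\xi_1,\xi_2$ such that $n^{2/3}(s_{\max}(\Q)-\xi_1)$ and $n^{2/3}(s_{\min}(\Q)-\xi_2)$ converge in distribution if and only if
\begin{equation}\label{con}
\begin{split}
({\rm i})\quad&t^2\,\Pp(\|x_{11}\|>t)\to0\quad\text{as }t\to\infty,\\
({\rm ii})\quad&t^4\,\Pp(\|x_{12}\|>t)\to0\quad\text{as }t\to\infty,\\
({\rm iii})\quad&\E x_{12}=0.
\end{split}
\end{equation}
In that case $\xi_1=-\xi_2=\xi(x)$. For each fixed $k$, the two vectors
$$\big(n^{2/3}(s_l(\pm\Q)-\xi(x))\big)_{l\le k}$$
converge jointly in distribution to the $k$ largest points of $\Pi(\pm x)$.
\end{thm}

Thus the rescaled largest eigenvalue tends to a maximum of independent scaled Tracy--Widom variables, one for each class of extremal components. The next theorem allows a deterministic term.

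\begin{thm}\label{th2}
Assume \eqref{con} and $\E x_{11}=0$. Let $A$ be a nonrandom Hermitian $d\times d$ matrix. Suppose that $\E(\|xv\|^2+\|x^*v\|^2)>0$ for some eigenvector $v$ of $A$ with eigenvalue $s_{\max}(A)$. Then there is a unique $\lambda>s_{\max}(A)$ such that
$$x_\lambda=(\lambda-A)^{-1/2}x(\lambda-A)^{-1/2}$$
satisfies $\xi(x_\lambda)=1$. For each fixed $k$, the vector $\big(n^{2/3}(s_l(\Q+I_n\otimes A)-\lambda)\big)_{l\le k}$ converges in distribution to the $k$ largest points of the process obtained from $\Pi(x_\lambda)$ by dividing each sequence \eqref{Pi} by a constant $t_a>0$.
\end{thm}

The constants $t_a$ are given in Section \ref{last}. If the condition on $v$ fails, the top eigenspace of $A$ splits off as a summand on which $x$ vanishes. Note that $\beta$ is decided by $x_\lambda$, which can have a symmetry that the pair $(A,x)$ lacks.

\begin{cor}\label{cor}
Assume \eqref{con} and $\E x_{11}=0$. The following limits hold in distribution.
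\begin{enumerate}
\item[(a)] Let $x$ be a quaternion \eqref{quat} with $\E\|x\|^2=1$. Then $n^{2/3}(s_{\max}(\Q)-2)\to\mathrm{TW}_\beta$, where $\beta$ is the dimension of the real algebra generated by the support of $x$.
\item[(b)] Let $x$ be the $8\times8$ real matrix of left multiplication by a random octonion whose support spans the octonions, with $\E\|x\|^2=1$. Then $(8n)^{2/3}(s_{\max}(\Q)-2)\to\mathrm{TW}_1$.
\item[(c)] Let $x=\pi(g)$, where $g$ is Haar distributed on a compact group and $\pi$ is a nontrivial irreducible unitary representation of dimension $d$. Then $(dn/m)^{2/3}(s_{\max}(\Q)-2)\to\mathrm{TW}_\beta$, where $\beta=1,2,4$ for $\pi$ of real, complex or quaternion type.
\item[(d)] Let $\mathbf T_n$ be strictly upper triangular with iid entries distributed as a complex variable $g$. Suppose $\E g=0$, $\E|g|^2=1$ and $t^4\Pp(|g|>t)\to0$. Then
$$n^{2/3}\big(n^{-1/2}\|\mathbf T_n\|-\sqrt e\big)\to2^{-4/3}\sqrt e\;\mathrm{TW}_\beta .$$
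Here $\beta=1$ if $g$ lies a.s.\ on a fixed real line through $0$, and $\beta=2$ otherwise.
\end{enumerate}
\end{cor}

Part (a) gives the fluctuations for the model of \cite{YBH}. By part (b), the value $\beta=8$, which occurs for octonion matrices of small order \cite{Fo}, does not occur at the edge of the real spectrum of large ones.

\section{Sufficiency of Conditions of Theorem \ref{th1}}

Throughout this section \eqref{con} holds. The letters $c,C$ denote positive constants independent of $n$.

\subsection{Some facts about the Dyson equation}

Let $x$ be irreducible, put $\xi=\xi(x)$, and fix a large constant $\lambda_0$. The operator $\cS$ is compact and self-adjoint on $L^2([0,1];M_d(\mathbb C))$. It preserves positivity and satisfies $\av{X\cS[Y]}=\av{\cS[X]Y}$. It maps $L^2$ boundedly into the $\frac12$-H\"older functions, and $L^\infty$ boundedly into the Lipschitz functions.

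For a positive solution $M$ of \eqref{mde} define the similar operators
$$\cT X=M\cS[X]M,\qquad \cF X=M^{1/2}\cS[M^{1/2}XM^{1/2}]M^{1/2},$$
and put $\mu=\|\cF\|$ and $\nu=1-\mu$. For Hermitian $H$ we have
\begin{equation}\label{pf}
|\av{H\,\cF H}|\le\av{|H|\,\cF|H|}.
\end{equation}
Hence there is $\rho\ge0$ with $\cT\rho=\mu\rho$ and $\av\rho=1$. The function $\ell=M^{-1}\rho M^{-1}$ satisfies
$$\cS[\rho]=\mu\ell,\qquad \av{\ell\,\cT X}=\mu\av{\ell X}.$$

\begin{lemma}\label{dyson}
We have $\xi>0$. For $\lambda>\xi$, equation \eqref{mde} has a smallest positive solution $M_\lambda$, and $M_\xi=\lim_{\lambda\downarrow\xi}M_\lambda$ exists. The following hold for $\lambda,\lambda'\in[\xi,\lambda_0]$.
\begin{enumerate}
\item[(a)] The functions $M_\lambda$ are uniformly Lipschitz, $c\le M_\lambda\le C$, and $\|M_\lambda-M_{\lambda'}\|_\infty\le C|\lambda-\lambda'|^{1/2}$.
\item[(b)] The number $\nu$ is nondecreasing in $\lambda$, vanishes at $\xi$, and satisfies $\nu\ge c\sqrt{\lambda-\xi}$.
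\item[(c)] At $\lambda=\xi$, the eigenvalue $1$ of $\cF$ is simple.
\item[(d)] Let $x'$ be irreducible, with $\xi(x')=\xi$, and not unitarily equivalent to $x$. Form $\cF$ from $x\oplus x'$ and $M_\xi\oplus M'_\xi$. Then $\cF$ has no nonzero fixed vector in an off-diagonal block.
\end{enumerate}
\end{lemma}

\begin{proof}
If $X^{-1}+\cS[X]\le\lambda$, then $X\ge1/\lambda$, so $\cS[1]\le\lambda^2$. Thus $\xi>0$. The iteration $M\mapsto(\lambda-\cS[M])^{-1}$, started at $0$, increases and stays below every such $X$. Its limit is $M_\lambda$. It is at least $1/\lambda$ and it decreases with $\lambda$.

Write $M=M_\lambda$, $M'=M_{\lambda'}$ and $N=M'-M$. Subtracting the two equations gives
\begin{equation}\label{diff}
(1-\cT)N=(\lambda-\lambda')M^2+NM'^{-1}N .
\end{equation}
Take $\lambda'<\lambda$, so that $N\ge0$, and pair with $\ell$:
\begin{equation}\label{pair}
\nu\av{\ell N}=\lambda-\lambda'+\av{\ell NM'^{-1}N}.
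\end{equation}
So $\mu<1$ for $\lambda>\xi$. Since $\cF1=\lambda M-1$, we get $\|M\|_2\le C$. By \eqref{mde}, $M^{-1}$ is then uniformly $\frac12$-H\"older. If $\|M(t_0)\|=1/\varepsilon$, it follows that $\|M(t)\|\ge(\varepsilon+C|t-t_0|^{1/2})^{-1}$. Squaring and integrating gives $\log(1/\varepsilon)\le C$. Thus $M\le C$, and $M$ is uniformly Lipschitz. In particular $M_\xi$ exists as a uniform limit and solves \eqref{mde}.

Take $\lambda'=\xi$ in \eqref{pair}. By the Cauchy--Schwarz inequality the right side is at least $\lambda-\xi+c\av{\ell N}^2$. Hence $\nu\ge c\sqrt{\lambda-\xi}$. Next exchange $\lambda$ and $\lambda'$ in \eqref{diff}. For $\xi<\lambda'<\lambda$ this gives
$$0\le N\le(\lambda-\lambda')(1-\cT_{\lambda'})^{-1}M'^2,\qquad\text{so}\qquad\|N\|_2\le\frac{C(\lambda-\lambda')}{\sqrt{\lambda'-\xi}} .$$
Summing over a fine partition gives the H\"older bound in $L^2$, and \eqref{mde} transfers it to the supremum norm.

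The formula $\mu=\sup_H\av{H\cS[H]}/\av{HM^{-1}HM^{-1}}$, over Hermitian $H$, shows that $\nu$ is nondecreasing. If $\nu>0$ at $\xi$, the implicit function theorem would give a positive solution for some $\lambda<\xi$, contrary to \eqref{xi}. This proves (a) and (b).

For (c) and (d) we use one observation, valid at $\lambda=\xi$ both for $x$ and for $x\oplus x'$. We state it for $x$. \emph{If $H\ge0$ and $\cF H=H$, then the projection $P(t)$ on $\ker H(t)$ is a.e.\ constant and commutes with $x$ and $x^*$.} Put $y(t,u)=M(t)^{1/2}xM(u)^{1/2}$ for $t<u$, and $y(u,t)=y(t,u)^*$. Then
$$H(t)=\int_0^1\E\,y(t,u)H(u)y(u,t)\,du .$$
Hence $P(t)y(t,u)(1-P(u))=0$ for a.e.\ $(t,u)$, a.s. Together with the adjoint relation this gives $P(t)y(t,u)=y(t,u)P(u)$. So $P(t)$ commutes with $\cF1(t)=\xi M(t)-1$. It follows that $P(t)x=xP(u)$ and $P(u)x^*=x^*P(t)$ for a.e.\ $t<u$ and every $x$ in the support. Thus $P(t)x$ and $P(t)x^*$ are a.e.\ constant in $t$. The ranges of these $x$ and $x^*$ span the whole space, which proves the observation.

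For irreducible $x$, a nonnegative fixed vector is therefore zero or a.e.\ positive definite. If a Hermitian $H$ is fixed, then so is $|H|$, by \eqref{pf}. So the positive and negative parts $H_\pm$ are fixed, and one of them vanishes. Two nonzero Hermitian fixed vectors thus cannot be orthogonal. This is (c).

In (d), $\cF$ has a block diagonal fixed vector which is a.e.\ positive definite. It is not orthogonal to a nonnegative top eigenvector, so $\|\cF\|=1$. Suppose that $R$ is an off-diagonal fixed block, and put $H=\left(\begin{smallmatrix}0&R\\R^*&0\end{smallmatrix}\right)$. As before $H_+$ is fixed. By Schur's lemma its kernel projection commutes with $\Sigma=1\oplus(-1)$. But $\Sigma H_+\Sigma=H_-$. So $H_+$ and $H_-$ have the same range, and $H=0$.
\end{proof}

By (a) and (c) there is $\kappa>0$ such that, for $\lambda\in[\xi,\xi+\kappa]$, the eigenvalue $\mu$ is simple and the rest of the spectrum of $\cF$ lies below $1-c$. On this interval $\rho$ and $\ell$ are uniformly Lipschitz in $t$, and $\mu,\rho,\ell$ are $\frac12$-H\"older in $\lambda$. We put
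$$B=\ell M=M^{-1}\rho .$$

\subsection{Some auxiliary lemmas}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for all $D$. We write $X\prec Y$ if $|X|\le n^\varepsilon Y$ w.o.p.\ for every $\varepsilon>0$, uniformly in the parameters. The variables to which we apply this are bounded by powers of $n$, so such bounds pass to expectations. We write $X\lesssim Y$ if $|X|\le(\log n)^CY$.

\emph{Truncation.} Let $q=n^{1/100}$. Let $\hat x_{ij}$, $i<j$, be iid with the law of $x$ conditioned on $\|x\|\le\sqrt n/q$. Let $W=(w_{ij})$ be the Hermitian matrix with
$$w_{ii}=0,\qquad w_{ij}=n^{-1/2}(\hat x_{ij}-\E\hat x_{ij})\quad(i<j).$$
Conditions (ii) and (iii) give
\begin{equation}\label{mom}
\|\E\hat x_{ij}\|\le\frac{Cq^3}{n^{3/2}},\quad\|w_{ij}\|\le\frac2q,\quad\E\|w_{ij}\|^3\le\frac C{n^{3/2}},\quad\E\|w_{ij}\|^4\le\frac{C\log n}{n^2}.
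\end{equation}
The second moments of $\sqrt n\,w_{12}$ differ from those of $x$ by $O(q^2/n)$.

The block $w_{12}$ lies in the real span of the support of $x$. So $W$ splits into summands $W^a$ according to \eqref{decomp}. Equivalent components give summands with the same spectrum, and each symmetry $J$ is inherited. By the sharp matrix concentration inequality in \cite[Section 2.3.2]{BvH}, a Hermitian matrix with independent centered blocks of fixed size, of variance $O(1/n)$ and of norm $O(n^{-c})$, has bounded norm w.o.p. Thus $\|W\|\le C_0$ w.o.p.

We use two standard tools. The first follows from Rosenthal's inequality and decoupling; see \cite[Lemma 3.8]{EKYY}. For the second see \cite[Section 4]{BvH} or \cite{HKR}.

\begin{lemma}\label{ld}
Let $(a_k,b_k)$, $k\le n$, be independent pairs of centered complex variables, bounded by $2/q$ and of variance $O(1/n)$. For nonrandom coefficients,
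\begin{align*}
\sum_kc_ka_k&\prec\frac{\max|c_k|}q+\Big(\frac1n\sum_k|c_k|^2\Big)^{1/2},\\
\sum_{k,l}c_{kl}(a_kb_l-\E a_kb_l)&\prec\frac{\max|c_{kl}|}q+\frac1n\Big(\sum_{k,l}|c_{kl}|^2\Big)^{1/2}.
\end{align*}
\end{lemma}

\begin{lemma}[Cumulant expansion]\label{cum}
Let $w$ be a centered real random vector of fixed dimension with $|w|\le\varepsilon$, and let $h$ be smooth. For each fixed $K$,
$$\E w_\alpha h(w)=\sum_{r=1}^K\frac1{r!}\sum_{\alpha_1,\dots,\alpha_r}\mathrm{cum}(w_\alpha,w_{\alpha_1},\dots,w_{\alpha_r})\,\E\partial_{\alpha_1}\cdots\partial_{\alpha_r}h(w)+R_K,$$
where $|R_K|\le C_K\varepsilon^{K+2}\sup_{|w|\le\varepsilon}|\nabla^{K+1}h|$.
\end{lemma}

\emph{Two norms.} We identify a sequence $X=(X_1,\dots,X_n)$ of blocks with a block diagonal matrix, and also with a step function on $[0,1]$. Thus $\av X=\frac1n\sum_i\tr X_i$. The functions $M,\rho,\ell,B$ are sampled at the points $i/n$, and on sequences we put
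$$\cS[X]_i=\frac1n\sum_{j>i}\E\,xX_jx^*+\frac1n\sum_{j<i}\E\,x^*X_jx .$$
The identities of the previous subsection then hold up to $O(1/n)$. The discrete and continuous versions of $\cT$ differ by $O(1/n)$ on step functions in $L^2$.

Write $X_j=\sum_{u\in\mathbb Z_n}\hat X(u)e^{2\pi\ii uj/n}$ and define
$$\|X\|_*=\max_u\|\hat X(u)\|,\qquad\|X\|_+=\sum_u\|\hat X(u)\|.$$
The norm $\|\cdot\|_+$ is submultiplicative and dominates $\|\cdot\|_\infty$. It is $O(\log n)$ on bounded sequences of bounded variation. Moreover
\begin{equation}\label{norms}
\|X\|_*\le\|X\|_2,\qquad\|XY\|_*,\ \|YX\|_*\le\|X\|_*\|Y\|_+,\qquad\|\cS[X]\|_+\lesssim\|X\|_* .
\end{equation}
The last bound holds because the normalized partial sums of the mode $u$, $0<|u|\le n/2$, form a sequence with $\|\cdot\|_+\le C/|u|$.

For $\lambda\in[\xi,\xi+\kappa]$ the spectral gap gives $\|X\|_2\le C(\|(1-\cT)X\|_2+|\av{\ell X}|)$. Put $Y=(1-\cT)X$ and apply this to $X-Y$, noting that $(1-\cT)(X-Y)=\cT Y$. By \eqref{norms},
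\begin{equation}\label{stab}
\|X\|_*\lesssim\|(1-\cT)X\|_*+|\av{\ell X}|.
\end{equation}
For $\lambda\in[\xi+\kappa,\lambda_0]$ the same holds without the last term.

\subsection{The resolvent near the edge}

In this subsection $x$ and $W$ refer to one irreducible component. Put
$$G=(z-W)^{-1},\qquad g=(G_{ii})_{i\le n},\qquad\cD=zg-1-\cS[g]g .$$
For $z=\lambda+\zeta$ with $\lambda\in[\xi,\lambda_0]$, put $M=M_\lambda$ and $\Delta=g-M$. If $g$ is bounded, \eqref{mde} gives
\begin{equation}\label{basic}
M\cD=(1-\cT)\Delta+\zeta Mg-M\cS[\Delta]\Delta+O(1/n).
\end{equation}

\begin{lemma}\label{expand}
Suppose $\|\Delta\|_\infty\le q^{-1/4}$, and put $\epsilon=\|\cD\|_*+|\zeta|+1/n$. If $\lambda\ge\xi+\kappa$, then $\|\Delta\|_*\lesssim\epsilon$. If $\lambda\le\xi+\kappa$, write $\Delta=\vartheta\rho+R$ with $\vartheta\in\mathbb C$ and $\av{\ell R}=0$. Then
\begin{gather}
\|R\|_*\lesssim\epsilon+|\vartheta|^2,\label{S1}\\
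\av{B\cD}-\nu\av{\ell\rho}\vartheta+\mu\av{B^3}\vartheta^2-\zeta\lesssim\epsilon|\vartheta|+\epsilon^2+|\vartheta|^3+1/n .\label{S2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{basic} and \eqref{norms}, $\|(1-\cT)\Delta\|_*\lesssim\epsilon+\|\Delta\|_*^2$. The first claim follows from \eqref{stab}. In the second case, pairing with $\ell$ gives the same bound for $\nu\vartheta$, and hence for $\|(1-\cT)R\|_*$. Now \eqref{stab} gives \eqref{S1}, after absorbing $\|R\|_*^2$. For \eqref{S2}, pair \eqref{basic} with $\ell$. Then use \eqref{S1} and the identities $\av{BM}=1$ and $\av{B\cS[\rho]\rho}=\mu\av{B^3}$.
\end{proof}

Fix $L\ge1$. We work in
$$\mathbf D=\{z:\ \xi-Ln^{-2/3}\le\Re z\le\lambda_0,\ \ L^{-1}\le n^{2/3}\Im z\le L\}.$$
For the rest of this subsection $\lambda=\max(\Re z,\xi)$ and $\eta=\Im z$. Thus $|\zeta|\le Cn^{-2/3}$.

\begin{lemma}\label{branch}
Let $n^{-1/3}\le\theta\le q^{-1/4}$. On a horizontal segment of $\mathbf D$ ending at $\Re z=\lambda_0$, suppose that $\|\Delta\|_\infty\le q^{-1/4}$ and $\|\cD\|_*\le\theta$. Suppose also that $|\av{B\cD}|\le\theta(\theta+\nu)$ wherever $\lambda\le\xi+\kappa$. Then $\|\Delta\|_*\lesssim\theta$ on the segment.
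\end{lemma}

\begin{proof}
By Lemma \ref{expand} it suffices to bound $\vartheta$ for $\lambda\le\xi+\kappa$. The coefficients $\av{\ell\rho}$ and $\mu\av{B^3}$ lie between $c$ and $C$. So \eqref{S2} shows that at each point
$$|\vartheta|\le\theta_1:=(\log n)^{C_1}\theta\qquad\text{or}\qquad\nu/C_1\le|\vartheta|\le C_1\nu .$$
Where $\nu\le2C_1\theta_1$, either alternative suffices. The remaining points form an interval ending at $\lambda=\xi+\kappa$, since $\nu$ is monotone. On it the two alternatives are separated by a gap. The first holds at the right end, where $\nu\ge c$. By continuity it holds on the whole interval.
\end{proof}

\begin{lemma}\label{local}
W.o.p., $\max_{i,j}\|G_{ij}-\delta_{ij}M_i\|\le q^{-1/3}$ on $\mathbf D$. Uniformly on $\mathbf D$,
\begin{equation}\label{ll}
\|\Delta\|_*\prec n^{-1/3},\qquad\|\cD\|_*\prec n^{-1/2},\qquad\frac1n\sum_j(\|G_{ij}\|^2+\|G_{ji}\|^2)\prec n^{-2/3}.
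\end{equation}
For every $\delta>0$ we have $s_{\max}(W)\le\xi+n^{-2/3+\delta}$ w.o.p.
\end{lemma}

\begin{proof}
All quantities below are H\"older continuous in $z$ with constant $n^C$. By a net argument, bounds which hold w.o.p.\ at each $z$ hold simultaneously on $\mathbf D$. We often use the Ward identity $-\Im G=\eta GG^*=\eta G^*G$.

\emph{Step 1: the entries.} Let $G^{(i)}$ be the resolvent with block row and column $i$ removed. Schur's formulas are
\begin{gather*}
G_{ii}^{-1}=z-\sum_{k,l\ne i}w_{ik}G^{(i)}_{kl}w_{li},\qquad G_{ij}=G_{ii}\sum_{k\ne i}w_{ik}G^{(i)}_{kj}\quad(j\ne i),\\
G^{(i)}_{kl}=G_{kl}-G_{ki}G_{ii}^{-1}G_{il}.
\end{gather*}
On the event that all $G_{kl}$ and $G_{ii}^{-1}$ are bounded by a constant, Lemma \ref{ld} and the Ward identity give
\begin{equation}\label{schur}
\|\cD\|_\infty+\max_{i\ne j}\|G_{ij}\|\prec q^{-1}+(n\eta)^{-1/2}\le Cq^{-1}.
\end{equation}
Let $\Lambda=\max\|G_{ij}-\delta_{ij}M_i\|$, and write \eqref{basic} as
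\begin{equation}\label{point}
\Delta=M\cD-\zeta Mg+M\cS[\Delta]g+O(1/n).
\end{equation}
At $\Re z=\lambda_0$ we have $\|G\|,\|M\|_\infty\le2/\lambda_0$ w.o.p., because $\lambda_0$ is large. There \eqref{schur} applies, and \eqref{point} gives $\Lambda\prec q^{-1}$. Now move $z$ to the left. As long as $\Lambda\le q^{-1/4}$, estimate \eqref{schur} applies, and Lemma \ref{branch} with $\theta=q^{-2/5}$ gives $\|\Delta\|_*\lesssim q^{-2/5}$. Then \eqref{point} and \eqref{norms} give $\Lambda\le q^{-1/3}$. By continuity this holds on all of $\mathbf D$.

\emph{Step 2: row sums.} Suppose that $\|\Delta\|_*\prec\theta$ on $\mathbf D$, where $n^{-1/3}\le\theta\le q^{-1/3}$ is nonrandom. Since $M$ is Hermitian, $\Im\av g\prec\theta$. Put $h=\max_i\tr(-\Im G_{ii})$. The positive matrix $-\Im G^{(i)}$ has entries at most $Ch$, by the third Schur formula and the Ward identity. Its Hilbert--Schmidt norm is at most its trace, which is at most $n|\Im\av g|+C/\eta$. Take imaginary parts in the first Schur formula and use Lemma \ref{ld}. This gives $h\prec\theta+h/q$, so $h\prec\theta$. Therefore
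\begin{equation}\label{ward}
\frac1n\sum_j(\|G_{ij}\|^2+\|G_{ji}\|^2)\prec\Psi^2,\qquad\Psi^2:=\theta n^{-1/3}.
\end{equation}

\emph{Step 3: averaging.} Let $X$ be a bounded nonrandom sequence and let
\begin{equation}\label{Z}
Z=\av{X\cD}=\frac1n\sum_{i\ne j}\tr(X_iw_{ij}G_{ji})-\av{X\cS[g]g}.
\end{equation}
By the definition of $\cD$, $Z$ is a quadratic polynomial in $g$. Its differential is $\av{X'\,dg}$, where $X'=zX-X\cS[g]-\cS[gX]$. Suppose $\|X'\|_\infty\prec\alpha$ with $\theta\le\alpha\le C$. We claim that
\begin{equation}\label{FA}
Z\prec\Upsilon:=n^{-1/3}\sqrt{\theta\alpha}.
\end{equation}
Note that $\Upsilon\ge\Psi^2\ge n^{-2/3}$ and $\Upsilon^2=\alpha\Psi^2n^{-1/3}$.

Let $\partial$ denote a derivative in a real coordinate of $w_{ij}$. By \eqref{ward}, for $r\ge1$,
\begin{equation}\label{der}
\frac1n\sum_k\|\partial^rG_{kk}\|\prec\Psi^2,\qquad\text{and hence}\qquad\partial^rZ\prec\alpha\Psi^2+\Psi^4\le2\alpha\Psi^2.
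\end{equation}
Insert \eqref{Z} for the first factor in $\E[Z\cdot Z^{p-1}\bar Z^p]$, and apply Lemma \ref{cum} to each $w_{ij}$. Changing $w_{ij}$ by $O(1/q)$ keeps all entries of $G$ bounded. So the remainders are $O(q^{-K})$, and are negligible for large $K$. Since $\|w_{ij}\|\le 1$, \eqref{mom} shows that the cumulants of order at least four are $O(n^{-2}\log n)$.

For $r=1$, the derivative of $G_{ji}$ in the direction $w$ is
\begin{equation}\label{dG}
G_{jj}w^*G_{ii}+G_{ji}wG_{ji}.
\end{equation}
The first term cancels $\av{X\cS[g]g}$ up to $O(q^2/n)$. The second contributes a factor $\prec\Psi^2$. If instead the derivative falls on $Z$ or $\bar Z$, the coefficient of $|Z|^{2p-2}$ is at most
$$Cn^{-3}\|G\|_{\rm HS}\|GX'G\|_{\rm HS}\prec\frac{\alpha\Psi^2}{n\eta}\le C\Upsilon^2 .$$

For $r=2$, we have $O(n^{-1/2})$ times an average over $i\ne j$. Each term of $\partial^2G_{ji}$ contains $G_{ij}$ or $G_{ji}$, and so contributes $n^{-1/2}\Psi\le\Upsilon$. If one or two of the factors $Z,\bar Z$ are differentiated, \eqref{der} gives $n^{-1/2}\alpha\Psi^2\le\Upsilon^2$ or $n^{-1/2}\alpha^2\Psi^4\le C\Upsilon^3$.

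For $r\ge3$, a term in which $l$ of these factors are differentiated has coefficient $\prec n^{-1}\Psi^{2l}\le\Upsilon^{l+1}$. Altogether, for every $\varepsilon>0$,
$$\E|Z|^{2p}\le n^\varepsilon\sum_{l=1}^{2p}\Upsilon^l\,\E|Z|^{2p-l}.$$
H\"older's and Markov's inequalities now give \eqref{FA}.

\emph{Step 4: iteration.} Take for $X$ a Fourier mode times a matrix unit, with $\alpha=1$. For $\lambda\le\xi+\kappa$ take also $X=B$. In that case $\|X'-\nu\ell\|_\infty\prec\theta$, because $BM^{-1}=\ell$ and $\cS[MB]=\mu\ell$. So we may take $\alpha=\theta+\nu$. We obtain
\begin{equation}\label{both}
\|\cD\|_*\prec n^{-1/3}\sqrt\theta,\qquad\av{B\cD}\prec n^{-1/3}\sqrt{\theta(\theta+\nu)}.
\end{equation}
The right sides are at most $\Psi$ and $2\Psi(\Psi+\nu)$. Lemma \ref{branch} gives $\|\Delta\|_*\prec\Psi=(\theta n^{-1/3})^{1/2}$. Start from $\theta=q^{-1/3}$. For any $\varepsilon>0$, finitely many repetitions bring $\theta$ below $n^{-1/3+\varepsilon}$. Hence \eqref{ward} and \eqref{both} hold with $\theta=n^{-1/3}$, and \eqref{ll} follows.

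Finally, let $\delta<1/6$ and $\Re z\ge\xi+n^{-2/3+\delta}$. Then $\nu\ge cn^{-1/3+\delta/2}$. For $\lambda\le\xi+\kappa$, \eqref{S2} and \eqref{both} give $\nu\vartheta\prec n^{-1/2}\sqrt\nu+n^{-2/3}$. By Lemma \ref{expand}, $\|\Delta\|_*\prec n^{-1/3-\delta/4}$ in both ranges of $\lambda$. An eigenvalue at $\Re z$ would give $|\Im\av\Delta|\ge1/(n\eta)\ge cn^{-1/3}$. So w.o.p.\ there is none.
\end{proof}

\subsection{The loop equations}

Choose one representative from each equivalence class of extremal components of $x\oplus(-x)$. In this subsection and the next, the index $a$ runs over these representatives. They all have the same $\xi$, and $M,\rho,B$ now denote the values at $\lambda=\xi$. With $z=\xi+\gamma_an^{-2/3}\omega$, define
\begin{equation}\label{f}
f_a(\omega)=-\gamma_an^{1/3}\av{g^a(z)-M^a}=\sum_k\frac1{y^a_k-\omega}+\text{real constant},
\end{equation}
where $y_k^a=n^{2/3}(s_k(W^a)-\xi)/\gamma_a$. Call $\omega$ \emph{admissible} if
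$$\Re\omega\ge-L,\qquad L^{-1}\le|\Im\omega|\le L,\qquad|\omega|\le n^\delta .$$
Here $L$ is fixed and $\delta>0$ is small. Since $G(\bar z)=G(z)^*$, Lemma \ref{local} applies in both half-planes. With Lemma \ref{dyson}(a) and \eqref{der}, it gives at admissible points
\begin{equation}\label{fb}
\|g-M\|_*\prec n^{-1/3+\delta/2},\qquad f_a\prec n^{\delta/2},\qquad\partial^rf_a\prec n^{-1/3}\quad(r\ge1).
\end{equation}
Fix $k\ge0$ and put
$$F=\prod_{l=1}^kf_{a_l}(\omega_l),$$
with admissible $\omega_l$. Write $F_l$ for the product with the factor $l$ omitted. In all cumulant expansions the random vector is the whole block $w_{ij}$, with all its components.

\begin{lemma}\label{two}
Let $x,x'$ be two of the matrices $x^a,\bar x^a$, either identical or not unitarily equivalent. Let $G,G'$ be their resolvents at admissible points. For nonrandom sequences of rectangular blocks put $\Gamma(X,Y)=n^{-2}\tr(GXG'Y)$. If $\|X\|_+,\|Y\|_+\lesssim1$, then
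$$\E[F\,\Gamma(X,Y)]=\av{\rho X}\av{\rho Y}\,\E[F\,\Gamma(1,1)]+O(n^{-1+(k+1)\delta})$$
in the first case. In the second case the same holds without the main term.
\end{lemma}

\begin{proof}
Let $H=GXG'$. By \eqref{ll} and the Cauchy--Schwarz inequality, all entries of $H$ and their derivatives are $\prec n^{1/3}$. By \eqref{mde},
$$G=M+M\big(W-\cS[M]-(z-\xi)+O(1/n)\big)G,$$
where the error is block diagonal. Hence
$$\Gamma(X,Y)=\frac1{n^2}\sum_{i\ne j}\tr(Y_iM_iw_{ij}H_{ji})-\frac1{n^2}\sum_i\tr(Y_iM_i\cS[M]_iH_{ii})+O_\prec(1/n).$$
Multiply by $F$ and apply Lemma \ref{cum}. In the following bounds we omit the factor $n^{k\delta/2}$ that comes from $F$. The terms with $r\ge2$ are $\prec n^{-3/2+1/3}$. For $r=1$, a derivative of $F$ contributes $\prec n^{-1}$, by \eqref{fb}. The derivative of $H_{ji}$ in the direction $(w,w')$ is
$$G_{ji}wH_{ji}+H_{ji}w'G'_{ji}+G_{jj}w^*H_{ii}+H_{jj}w'^*G'_{ii}.$$
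The first two terms contribute $\prec n^{-1}$, by \eqref{ll}. The third produces the second sum above with $\cS[g]$ in place of $\cS[M]$, and with the opposite sign. The fourth produces $\Gamma(X,\cS'[g'YM])$, where $\cS'$ is defined like $\cS$, with $x'$ on the left and $x$ on the right. By \eqref{norms} and \eqref{fb}, replacing $g,g'$ by $M,M'$ costs $\prec n^{-1+\delta/2}$. Thus
\begin{equation}\label{inv}
\E\big[F\,\Gamma(X,\,Y-\cS'[M'YM])\big]=O(n^{-1+(k+1)\delta}).
\end{equation}

Consider $Y\mapsto Y-\cS'[M'YM]$ on $L^2[0,1]$. It is similar to $1-\cF$ on the corresponding block. In the second case it is invertible, by Lemma \ref{dyson}(d). In the first case its range is $\{Y_0:\av{\rho Y_0}=0\}$, by Lemma \ref{dyson}(c). For a bounded $Y_0$ in the range, the smoothing properties of $\cS'$ show that a preimage can be chosen as $Y_0$ plus a function of Lipschitz norm at most $C\|Y_0\|_\infty$. Its sampled version may be used in \eqref{inv}, with a negligible error.

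This proves the second case. In the first case take $Y_0=Y-\av{\rho Y}1$, which allows us to replace $Y$ by $\av{\rho Y}1$. By cyclicity of the trace the same argument applies to $X$.
\end{proof}

We shall use the lemma entrywise. Expand $\mathbf 1_{i<j}$ in a Fourier series in $j-i\in\mathbb Z_{2n}$. This writes it as $\sum_uc_u\phi_u(i)\psi_u(j)$, where $\sum|c_u|$, $\|\phi_u\|_+$ and $\|\psi_u\|_+$ are $O(\log n)$. Consider an average over $i<j$ or over $i>j$, with a Lipschitz weight in $i$, multiplied by $F$. Inside the expectation we may therefore replace
\begin{equation}\label{rule}
(G_{ji})_{bc}\,(G'_{ij})_{c'b'}\qquad\text{by}\qquad(\rho_j)_{bb'}(\rho_i)_{c'c}\;n^{-2}\tr GG'
\end{equation}
in the first case, and by $0$ in the second. The error is $O(n^{-1+(k+2)\delta})$.

\begin{lemma}\label{loop}
For each $k$ and all sufficiently small $\delta$, uniformly over admissible points,
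\begin{multline}\label{LE}
\E\big[(f_a(\omega)^2-\omega+\iota_af_a'(\omega))F\big]\\
+(1+\iota_a^2)\sum_{l:\,a_l=a}\E\Big[F_l\,\frac{\partial}{\partial\omega_l}\frac{f_a(\omega)-f_a(\omega_l)}{\omega-\omega_l}\Big]=O(n^{-1/7}).
\end{multline}
\end{lemma}

\begin{proof}
We drop the index $a$ and compute $\E[\av{B\cD}F]$ in two ways. All errors will be $O(n^{-5/6+C_k\delta})$.

First apply Lemma \ref{expand} with $\lambda=\xi$. Here $\nu=0$ and $\epsilon\prec n^{-1/2}$. Thus $\vartheta=\av{g-M}+O_\prec(n^{-1/2})$ and
\begin{equation}\label{lhs}
\av{B\cD}=\gamma n^{-2/3}(\omega-f(\omega)^2)+O_\prec(n^{-5/6+\delta}).
\end{equation}

Next use \eqref{Z} and Lemma \ref{cum}. As in Step 3 of Lemma \ref{local}, and by \eqref{fb}, the terms with $r\ge2$ are within the error. The first term of \eqref{dG} cancels $\av{B\cS[g]g}$. Let $\tilde w$ be an independent copy of $w$, with expectation $\tilde\E$. What remains is
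$$\E[T_0F]-n^{-2/3}\sum_l\gamma_{a_l}\E[(T_l+T_l')F_l],$$
where, with $K=G^{a_l}(z_l)^2$,
\begin{align*}
T_0&=\frac1n\sum_{i\ne j}\tilde\E\tr(B_i\tilde w_{ij}G_{ji}\tilde w_{ij}G_{ji}),\\
T_l&=\frac1n\sum_{i\ne j}\tilde\E\tr(B_i\tilde w_{ij}G_{ji})\tr(\tilde w^{a_l}_{ji}K_{ij}),\\
T_l'&=\frac1n\sum_{i\ne j}\tilde\E\tr(B_i\tilde w_{ij}G_{ji})\tr(\tilde w^{a_l}_{ij}K_{ji}).
\end{align*}
By Cauchy's formula in the argument of $G'$, the rule \eqref{rule} holds with $G'^2$ in place of $G'$. The error grows by a factor $n^{2/3}$, which the prefactor cancels. Since $\av{B\cS[\rho]\rho}=\gamma^3$, we may replace $T_l$ by $\gamma^3n^{-2}\tr GK$ if $a_l=a$, and by $0$ otherwise.

The transpose $G^T$ is the resolvent for $\bar x$, and $(G^T)_{ij}=(G_{ji})^T$. So $T_l'$ and $T_0$ are averages of the same kind, for the pairs $(x^a,\bar x^{a_l})$ and $(x^a,\bar x^a)$. Thus $T_l'$ may be dropped if $a_l\ne a$. If $\iota=0$, then $T_0$ and all $T_l'$ may be dropped.

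Suppose $\iota=\pm1$. Then $G^T=J^*GJ$ blockwise and $\tilde w_{ij}^T=J^*\tilde w_{ji}J$. This gives $T'_l=T_l$ for $a_l=a$. Also $\rho^T=J^*\rho J$, by the uniqueness of $M$ and $\rho$. Writing $w=\tilde w_{ij}$, the summand of $T_0$ is
$$\tr\big((J^*B_iw)\,G_{ji}\,(wJ)\,(G_{ij})^T\big).$$
The rule \eqref{rule} replaces it by $n^{-2}\tr G^2$ times
$$\tr\big(J^*B_iw\,\rho_j\,(wJ)^T\rho_i^T\big)=\iota\tr(B_iw\rho_jw^*\rho_i),$$
where we used $J^T=\iota J$. So in all three cases $T_0$ becomes $\iota\gamma^3n^{-2}\tr G^2$. Likewise $T_l+T_l'$ becomes $(1+\iota^2)\gamma^3n^{-2}\tr GK$ when $a_l=a$. By \eqref{f},
$$\tr G^2=\gamma^{-2}n^{4/3}f'(\omega),\qquad\tr GK=-\gamma^{-3}n^2\frac{\partial}{\partial\omega_l}\frac{f(\omega)-f(\omega_l)}{\omega-\omega_l}.$$
Compare with \eqref{lhs} and divide by $\gamma n^{-2/3}$.
\end{proof}

\subsection{The limit of the loop equations}

Each $f_a$ is a Herglotz function: it is analytic off the real axis, $\Im f_a\ge0$ in the upper half-plane, and $f_a(\bar\omega)=\overline{f_a(\omega)}$. We use locally uniform convergence, which implies vague convergence of the representing measures. On any compact set off the real axis, such a function is bounded by $C|f_a(\ii)|$.

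\begin{lemma}\label{tight}
The family $(f_a)$ is tight. Each subsequential limit satisfies \eqref{LE} with right side $0$ at all nonreal points. It also satisfies
\begin{equation}\label{apr}
\|f_a(\omega)^2-\omega\|_{L^{2p}}\le C\Big(\frac{\sqrt{p|\omega|}}{|\Im\omega|}+\frac p{|\Im\omega|^2}\Big),\qquad p=1,2,\dots,
\end{equation}
with an absolute constant $C$. Moreover, $\limsup_n\Pp(y_1^a\ge u)\le C/u$ for $u\ge1$.
\end{lemma}

\begin{proof}
Let $f=f_a(\omega)$, $P=f^2-\omega$ and $v=\Im\omega>0$. By linearity, \eqref{LE} applies to $F=P^{p-1}\bar P^p$. By \eqref{f}, $|f'|\le\Im f/v$, and the differentiated quotient is at most $\Im f/v^2$ for $\omega_l\in\{\omega,\bar\omega\}$. Hence, for small $\delta$, uniformly over admissible points,
\begin{equation}\label{rec}
\E|P|^{2p}\le\frac1v\E\big[\Im f\,|P|^{2p-1}\big]+\frac{8p}{v^2}\E\big[|f|\Im f\,|P|^{2p-2}\big]+o(1).
\end{equation}
Since $|f|^2\le|\omega|+|P|$, H\"older's inequality bounds $\limsup_n\|P\|_{L^{2p}}$ by the right side of \eqref{apr}. This gives tightness and uniform integrability, and so the first three claims.

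Now let $\omega=u+\ii$ with $1\le u\le n^\delta/2$. From $f^2=u+\ii+P$ we get
$$(\Im f)^2\le1+|P|,\qquad|f|\Im f\le2(1+|P|),\qquad\Im f\le\frac{1+|P|}{\sqrt u}.$$
For the last bound, note that $f$ is within $|P|/\sqrt{|\omega|}$ of one of $\pm\sqrt\omega$. The first two bounds and \eqref{rec} give $\E|P|^4\le C$. A point $y^a_k$ in $[u,u+1]$ forces $\Im f\ge1/2$, which has probability at most $Cu^{-2}$. Sum over unit intervals. Points beyond $n^\delta/2$ are excluded by Lemma \ref{local}.
\end{proof}

\begin{lemma}\label{unique}
Given the numbers $(\iota_a)$, at most one joint law of random Herglotz functions satisfies \eqref{apr} and the equations \eqref{LE} with right side $0$.
\end{lemma}

\begin{proof}
Put $h_a=f_a-\sqrt\omega$, with the principal square root. Given two such laws, let $D_k(\omega_1,\dots,\omega_k)$ be the difference of the two values of $\E\prod_lh_{a_l}(\omega_l)$. We suppress the labels $a_l$. Thus $D_0=0$. Write $\boldsymbol\omega=(\omega_1,\dots,\omega_k)$, and let $\boldsymbol\omega^l$ be this list without $\omega_l$. Since $f_a^2-\omega=2\sqrt\omega\,h_a+h_a^2$, the equations give
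\begin{align}
-2\sqrt\omega\,D_{k+1}(\omega,\boldsymbol\omega)={}&D_{k+2}(\omega,\omega,\boldsymbol\omega)+\iota_a\partial_\omega D_{k+1}(\omega,\boldsymbol\omega)+\frac{\iota_aD_k(\boldsymbol\omega)}{2\sqrt\omega}\notag\\
&+(1+\iota_a^2)\sum_{l:\,a_l=a}\partial_{\omega_l}\frac{D_k(\omega,\boldsymbol\omega^l)-D_k(\omega_l,\boldsymbol\omega^l)}{\omega-\omega_l}\label{Drec}\\
&+(1+\iota_a^2)\sum_{l:\,a_l=a}D_{k-1}(\boldsymbol\omega^l)\,\partial_{\omega_l}\frac{\sqrt\omega-\sqrt{\omega_l}}{\omega-\omega_l}.\notag
\end{align}

We first show that $D_k$ decays faster than any exponential near $\pm\ii T$. For large $T$ put
$$K=\lfloor T(\log T)^{-1/2}\rfloor,\qquad N=\lfloor T(\log T)^{1/5}\rfloor,\qquad\theta=c_0\sqrt T,$$
where $c_0$ is a small constant. For $0\le j\le N$, let $\Omega_j$ be the union of the two closed discs with centers $\pm\ii T$ and radius $\frac T4(1+j/N)$. On $\Omega_N$ we have $|f_a+\sqrt\omega|\ge|\Im\sqrt\omega|\ge c\sqrt T$. So \eqref{apr} gives $\|h_a\|_{L^{K+1}}\le1$, and $|D_k|\le2$ for $k\le K+1$. Define
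$$A_j=\max_{1\le k\le K}\theta^{-k}\sup_{\Omega_j^k}|D_k|,$$
with the maximum taken also over the labels. Then $A_N\le1$.

By Cauchy's estimate, a derivative on $\Omega_j$ costs a factor $CN/T$ times the supremum on $\Omega_{j+1}$. A differentiated quotient of $D_k$ costs $CN^2/T^2$. Indeed, within one disc it is bounded by a second derivative, and for points in different discs $|\omega-\omega_l|\ge T$. The differentiated quotient of the square root is $O(T^{-3/2})$. So \eqref{Drec} gives
$$A_j\le\frac C{\sqrt T}\Big(\theta+\frac NT+\frac1{\theta\sqrt T}+\frac{KN^2}{\theta T^2}+\frac K{\theta^2T^{3/2}}\Big)\max(A_{j+1},\theta^{-K}).$$
Since $KN^2=o(T^3)$, the prefactor is at most $1/2$ for small $c_0$ and large $T$. Therefore $A_0\le2^{-N}+\theta^{-K}$, which is $O(e^{-bT})$ for every $b>0$.

Fix $\omega_1,\dots,\omega_k$ with $|\Im\omega_l|\ge1$, and let $\sigma_l$ be the sign of $\Im\omega_l$. By \eqref{apr}, the function
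$$\varphi(\zeta)=(\zeta+\ii)^{-k}D_k(\omega_1+\sigma_1\zeta,\dots,\omega_k+\sigma_k\zeta)$$
is analytic and bounded on $\Im\zeta\ge0$. For each $b>0$, the function $e^{-\ii b\zeta}\varphi(\zeta)$ is bounded on the real axis and on the positive imaginary axis. The Phragm\'en--Lindel\"of principle in the two quadrants shows that it is bounded in the half-plane. It is then bounded by $\sup_{\mathbb R}|\varphi|$, which does not depend on $b$. Letting $b\to\infty$ gives $\varphi=0$.

So all $D_k$ vanish, by analytic continuation. By \eqref{apr} each $f_a(\omega)$ is subgaussian. Hence the mixed moments determine the joint law.
\end{proof}

\subsection{The proof of sufficiency of Theorem \ref{th1}}

It remains to restore the diagonal and the large entries, and to identify the limit. Now $W$ is the full truncated matrix and $\xi=\xi(x)$. For fixed $L$ put
$$\lambda_*=\xi+Ln^{-2/3},\qquad\mathcal E_L=\{s_{\max}(W)\le\lambda_*-n^{-2/3}\},\qquad G_*=(\lambda_*-W)^{-1}.$$
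By Lemma \ref{tight}, and by Lemma \ref{local} for the components that are not extremal, $\liminf_n\Pp(\mathcal E_L)\to1$ as $L\to\infty$.

\begin{lemma}\label{pert}
One can couple $\Q$ and $W$ so that, for each $L$, on $\mathcal E_L$,
$$-\varepsilon_n(\lambda_*-W)\le\Q-W\le\varepsilon_n(\lambda_*-W),$$
where $\varepsilon_n\to0$ in probability.
\end{lemma}

\begin{proof}
Call a block large if its norm exceeds $\sqrt n/q$. Put $\hat x_{ij}=x_{ij}$ unless $x_{ij}$ is large, and sample $\hat x_{ij}$ independently otherwise. Then $W$ is independent of the diagonal and of the positions of the large blocks.

On $\mathcal E_L$ we have $0<G_*\le n^{2/3}$ and $G_*\le2\Re G(\lambda_*+\ii n^{-2/3})$. By Lemma \ref{local} we may thus assume
$$\max_i\|(G_*)_{ii}\|\le C,\qquad\|G_*\|_{\rm HS}^2\le\|G_*\|\tr G_*\le Cn^{5/3}.$$
Write $\Q-W=V_1+V_2+V_3$ as follows. The matrix $V_1$ has the diagonal blocks $n^{-1/2}x_{ii}\mathbf 1(x_{ii}\text{ not large})$, centered. The matrix $V_2$ has the large diagonal blocks divided by $\sqrt n$, and the off-diagonal blocks $n^{-1/2}(x_{ij}-\hat x_{ij})$. The nonrandom matrix $V_3$ collects the means. We must show that $\|G_*^{1/2}V_rG_*^{1/2}\|\to0$ in probability for each $r$.

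By \eqref{mom}, (i) and $\E x_{11}=0$, we have $\|V_3\|\le Cq^3/n=o(n^{-2/3})$. This settles $r=3$.

Given $W$, the matrix $G_*^{1/2}V_1G_*^{1/2}$ is a sum of $n$ independent centered Hermitian matrices of norm at most $C/q$. The sum of their expected squares has norm at most $Cn^{-1}\|G_*\|\log n$. The matrix Bernstein inequality \cite{Tr} bounds its expected norm by $C(n^{-1/6}+q^{-1})\log n$. This settles $r=1$.

By (i) and (ii), the largest block is $o(\sqrt n)$ in probability. The probability that some row has two large off-diagonal blocks is $O(q^8/n)$. Hence $\|V_2\|\to0$ in probability. Let $I$ be the set of rows that contain a large block. For $i\ne j$ we have $\Pp(i,j\in I)\le Cq^8/n^2$, so
$$\E\Big[\sum_{i\ne j\in I}\|(G_*)_{ij}\|^2\,\Big|\,W\Big]\le Cq^8n^{-1/3}\to0.$$
Thus the restriction of $G_*$ to $I$ has norm at most $C+o(1)$ in probability. Since $V_2$ is supported on $I\times I$, this settles $r=2$.
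\end{proof}

By the minimax principle, on $\mathcal E_L$ we have, for all $l$,
\begin{equation}\label{cmp}
|s_l(\Q)-s_l(W)|\le\varepsilon_n(\lambda_*-s_l(W)).
\end{equation}
So if the rescaled top $k$ eigenvalues of one of the two matrices are tight, they differ from those of the other by $o(1)$ in probability. The same holds for $-\Q$ and $-W$.

By Lemmas \ref{tight} and \ref{unique}, the point processes $(y_k^a)_k$ converge jointly in distribution in the vague topology. The limit depends only on the numbers $(\iota_a)$.

To identify it, apply the same lemmas to independent standard Gaussian components, real, complex or quaternion according to $\iota_a$. These are irreducible and pairwise inequivalent. They have $\xi=2$, $M=1$, $\rho=1/m$ and $\gamma=m^{-2/3}$. With suitable Gaussian diagonals they give independent GOE, GUE and GSE matrices. By \eqref{cmp}, the limit consists of independent processes $m_a^{2/3}\cA(x^a)$, with each point repeated $m_a$ times.

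For the original components, Lemma \ref{tight} shows that no point escapes to $+\infty$. Vague convergence therefore gives joint convergence of the $k$ largest points. By Lemma \ref{local}, the spectra of the components that are not extremal stay a fixed distance below $\xi$. So the rescaled top eigenvalues of $\pm W$ converge jointly to the largest points of $\Pi(\pm x)$. By \eqref{cmp} the same is true for $\pm\Q$. \qed

\section{Necessity of Conditions of Theorem \ref{th1}}

Suppose that the two rescaled extreme eigenvalues converge in distribution. Then $\Pp(\|\Q\|\le K)\to1$ for some constant $K$.

\subsection{Necessity of conditions (i) and (ii)}
The norm of a matrix dominates that of each block. By independence,
$$\big(1-\Pp(\|x_{11}\|>K\sqrt n)\big)^n\big(1-\Pp(\|x_{12}\|>K\sqrt n)\big)^{n(n-1)/2}\to1 .$$
Hence $n\Pp(\|x_{11}\|>K\sqrt n)\to0$ and $n^2\Pp(\|x_{12}\|>K\sqrt n)\to0$. The tails are monotone, so (i) and (ii) follow.

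\subsection{Necessity of condition (iii)}
By (ii), $x$ is integrable. Let $p=\lfloor n/2\rfloor$. Test $\Q$ on unit vectors that are constant on the first $p$ blocks and on the next $p$ blocks, respectively, and zero elsewhere. This gives
$$\|\Q\|\ge\frac p{\sqrt n}\Big\|\frac1{p^2}\sum_{j\le p<k\le2p}x_{jk}\Big\|.$$
The average tends to $\E x$ in probability, and $p/\sqrt n\to\infty$. Therefore $\E x=0$. This completes the proof of Theorem \ref{th1}. \qed

\section{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}\label{last}

\subsection{The proof of Theorem \ref{th2}}
Consider the finite dimensional space of random matrices that are real linear functions of $x$. On it, $\xi$ is the limit in probability of the norm of the associated block matrix with zero diagonal, by Theorem \ref{th1}. So $\xi$ is a norm on this space, equivalent to the $L^2$ norm. Thus $\xi(x_\lambda)$ is continuous in $\lambda$ and tends to $0$ at infinity. By the condition on $v$, it tends to infinity as $\lambda\downarrow s_{\max}(A)$. Choose $\lambda$ with $\xi(x_\lambda)=1$. Uniqueness will follow from the convergence.

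Put $Y=(\lambda-A)^{-1}$, acting blockwise, and $\widetilde{\mathbf Q}_n=Y^{1/2}\Q Y^{1/2}$. By Sylvester's law of inertia,
\begin{equation}\label{inertia}
s_l(\Q+I_n\otimes A)\le\lambda+yn^{-2/3}\iff s_l(\widetilde{\mathbf Q}_n-1-yn^{-2/3}Y)\le0 .
\end{equation}
We apply Section 3 to $\widetilde{\mathbf Q}_n$. Choose the decomposition of $x_\lambda$ so that unitarily equivalent components are identical. For each group of identical extremal components, with common $\rho$, consider the matrix $(\av{\rho Y_{ab}})_{a,b}$. It is positive definite. A unitary mixing of the copies makes it diagonal without changing $x_\lambda$. Its diagonal entries are the constants $t_a$.

Let $Y_0$ be the scalar $t_a$ on the extremal component $a$, and $1$ on the other summands. Put $X=Y-Y_0$. We claim that, on $\mathcal E_L$,
\begin{equation}\label{que}
n^{-2/3}\|G_*^{1/2}XG_*^{1/2}\|\to0\quad\text{in probability}.
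\end{equation}
A block of $X$ that involves a summand which is not extremal contributes $O(n^{-1/3})$, since $G_*$ is bounded on that summand.

Let $a,b$ be extremal and let $z=1+n^{-2/3+\delta/2}+\ii n^{-2/3}$. Either the two components are not unitarily equivalent, or they are identical and $\av{\rho X_{ab}}=0$. Lemma \ref{two} with $F=1$, used at $z$ and $\bar z$, gives
$$\E\tr\big(\Re G^a(z)\,X_{ab}\,\Re G^b(z)\,X_{ab}^*\big)=O(n^{1+\delta}).$$
By Lemma \ref{local}, w.o.p.\ all eigenvalues lie below $\Re z-n^{-2/3}$. Then the trace is nonnegative, and $G_*\le Cn^{\delta}\Re G(z)$ on $\mathcal E_L$. So the squared Hilbert--Schmidt norm of the $(a,b)$ block of $G_*^{1/2}XG_*^{1/2}$ is $O(n^{1+3\delta})$ in probability. This proves \eqref{que}.

By \eqref{que} and Lemma \ref{pert}, the matrix on the right of \eqref{inertia} lies between the two matrices
$$W-1-yn^{-2/3}Y_0\pm\varepsilon_n(\lambda_*-W),$$
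where $\varepsilon_n\to0$ in probability. Since $Y_0$ commutes with $W$, the number of positive eigenvalues of either matrix has the form
$$\#\{(a,k):\ a\text{ extremal},\ n^{2/3}(s_k(W^a)-1)>t_ay+o(1)\}.$$
The joint limit of these eigenvalues was found in Section 3. Applying \eqref{inertia} at finitely many values of $y$, and letting $L\to\infty$, proves the theorem. \qed

\subsection{The proof of Corollary \ref{cor}}
Suppose that $x$ is irreducible of size $d$ and that $\E xx^*=\E x^*x=1$. Then the iteration in Lemma \ref{dyson} stays scalar. So $\xi=2$, $M=1$, $\rho=1/d$ and $\gamma=d^{-2/3}$.

In (a), if the algebra is $\mathbb R$, then $x$ is the sum of two copies of a real scalar. If it is isomorphic to $\mathbb C$, then $x$ is unitarily equivalent to $g\oplus\bar g$, where $g$ is not a.s.\ real. These two components are equivalent and have $\iota=0$. Otherwise $x$ is irreducible, with $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $d=m=2$. In each case $m^{2/3}\gamma=1$.

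In (b), the left multiplications generate all real $8\times8$ matrices, and $xx^*=x^*x=\|x\|^2$. So $x$ is irreducible with $\iota=1$. Part (c) is immediate.

For (d), take $x=\left(\begin{smallmatrix}0&g\\0&0\end{smallmatrix}\right)$ and $x_{jj}=0$. Then $x$ is irreducible and $s_{\max}(\Q)=n^{-1/2}\|\mathbf T_n\|$. A symmetry $J$ must be diagonal. It exists exactly when $\bar g=e^{\ii\phi}g$ a.s.\ for a constant $\phi$.

The solution $M_\lambda$ is diagonal. Write $M_\lambda^{-1}=\diag(u,v)$. Equation \eqref{mde} becomes
$$u'=1/v,\qquad v'=-1/u,\qquad u(1)=v(0)=\lambda .$$
So $uv$ is a constant $c$, and $u=\lambda e^{(t-1)/c}$, $v=\lambda e^{-t/c}$, $\lambda^2=ce^{1/c}$. The smallest possible $\lambda$ is $\xi=\sqrt e$, attained at $c=1$. There one checks that
$$\rho=\frac{\sqrt e}2\,M\diag(1-t,\,t)$$
satisfies $\rho=M\cS[\rho]M$ and $\av\rho=1$. Hence $\gamma^3=\frac12(\sqrt e/2)^3$, that is, $\gamma=2^{-4/3}\sqrt e$. \qed

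\begin{thebibliography}{99}

\bibitem{AEK} O.~Ajanki, L.~Erd\H os and T.~Kr\"uger. Quadratic vector equations on complex upper half-plane. {\em Mem. Amer. Math. Soc.}, 261, 2019.

\bibitem{AEKN} J.~Alt, L.~Erd\H os, T.~Kr\"uger and Yu.~Nemish. Location of the spectrum of Kronecker random matrices. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 55:661--696, 2019.

\bibitem{AEKS} J.~Alt, L.~Erd\H os, T.~Kr\"uger and D.~Schr\"oder. Correlated random matrices: band rigidity and edge universality. {\em Ann. Probab.}, 48:963--1001, 2020.

\bibitem{An} G.~W. Anderson. Convergence of the largest singular value of a polynomial in independent Wigner matrices. {\em Ann. Probab.}, 41:2103--2181, 2013.

\bibitem{BY} Z.~D. Bai and Y.~Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. {\em Ann. Probab.}, 16:1729--1741, 1988.

\bibitem{BH} P.~Bourgade and J.~Huang. Loop equations characterize random matrix statistics. Preprint, 2026.

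\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain. Optimal local law and central limit theorem for $\beta$-ensembles. {\em Comm. Math. Phys.}, 390:1017--1079, 2022.

\bibitem{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. {\em Geom. Funct. Anal.}, 34, 2024. arXiv:2201.05142.

\bibitem{Dy} F.~J. Dyson. The threefold way. Algebraic structure of symmetry groups and ensembles in quantum mechanics. {\em J. Math. Phys.}, 3:1199--1215, 1962.

\bibitem{EKYY} L.~Erd\H os, A.~Knowles, H.-T. Yau and J.~Yin. Spectral statistics of Erd\H os--R\'enyi graphs I: local semicircle law. {\em Ann. Probab.}, 41:2279--2375, 2013.

\bibitem{EYY} L.~Erd\H os, H.-T. Yau and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. {\em Adv. Math.}, 229:1435--1515, 2012.

\bibitem{Fo} P.~J. Forrester. Octonions in random matrix theory. {\em Proc. R. Soc. A}, 473, 2017.

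\bibitem{FKN} J.~Fronk, T.~Kr\"uger and Yu.~Nemish. Norm convergence rate for multivariate quadratic polynomials of Wigner matrices. {\em J. Funct. Anal.}, 287, 2024.

\bibitem{HT} U.~Haagerup and S.~Thorbj\o rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. {\em Ann. of Math.}, 162:711--775, 2005.

\bibitem{HKR} Y.~He, A.~Knowles and R.~Rosenthal. Isotropic self-consistent equations for mean-field random matrices. {\em Probab. Theory Related Fields}, 171:203--249, 2018.

\bibitem{HMY} J.~Huang, T.~McKenzie and H.-T. Yau. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263, 2024.

\bibitem{LS} J.~O. Lee and K.~Schnelli. Local law and Tracy--Widom limit for sparse random matrices. {\em Probab. Theory Related Fields}, 171:543--616, 2018.

\bibitem{LY} J.~O. Lee and J.~Yin. A necessary and sufficient condition for edge universality of Wigner matrices. {\em Duke Math. J.}, 163:117--173, 2014.

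\bibitem{Le} F.~Lehner. Computing norms of free operators with matrix coefficients. {\em Amer. J. Math.}, 121:453--486, 1999.

\bibitem{RRV} J.~A. Ram\'irez, B.~Rider and B.~Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. {\em J. Amer. Math. Soc.}, 24:919--944, 2011.

\bibitem{So} A.~Soshnikov. Universality at the edge of the spectrum in Wigner random matrices. {\em Comm. Math. Phys.}, 207:697--733, 1999.

\bibitem{TW1} C.~A. Tracy and H.~Widom. Level-spacing distributions and the Airy kernel. {\em Comm. Math. Phys.}, 159:151--174, 1994.

\bibitem{TW2} C.~A. Tracy and H.~Widom. On orthogonal and symplectic matrix ensembles. {\em Comm. Math. Phys.}, 177:727--754, 1996.

\bibitem{Tr} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{YBH} Y.~Yin, Z.~D. Bai and J.~Hu. On the limit of extreme eigenvalues of large dimensional random quaternion matrices. arXiv:1312.1433, 2013.

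\end{thebibliography}

\end{document}
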